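\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\EF}{\ensuremath{\mathsf{EF1}}}
\newcommand{\Rest}{\textsf{EF1-Restoration}}
\newcommand{\PS}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\Bal}{\textsc{Balancing}}
\newcommand{\TJ}{\textsc{Token Jumping}}
\newcommand{\env}[2]{\varepsilon_{#1\to #2}}

\title{Three Chores Make EF1-Restoration PSPACE-Complete\\ for Identical Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Rest{} problem asks whether an allocation can be made envy-free up to one item (\EF) by \emph{valid transfers}, which move one item and increase nobody's \EF-envy. Chandramouleeswaran, Nimbhorkar and Rathi proved that $m$ valid transfers always suffice when the agents have identical monotone valuations over $m$ goods. They asked whether the problem is NP-hard for identical additive valuations over a mix of goods and chores.

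We determine where their guarantee ends for identical additive valuations. It survives two chores. With three chores, the problem is strongly \PS-complete. With three chores and values written in binary, it is \PS-complete already for four agents, and a shortest restoration can take $2^{\Omega(m)}$ transfers. For three agents, in contrast, $2m$ transfers suffice whenever restoration is possible.

Larger operations do not remove the obstacle. For each fixed $r$, \PS-completeness and the exponential bound hold for six agents, $O(r)$ chores and values in binary when a step may reassign any $r$ items. This remains true if existing envy is allowed to grow.
\end{abstract}

\section{Introduction}

Indivisible items cannot always be divided without envy. The usual substitute is \emph{envy-freeness up to one item} (\EF) \cite{LMMS04,Bud11}. For additive valuations it can be achieved even for \emph{mixed manna}, where some items are goods and others are chores \cite{ACIW19}.

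Often an allocation is already in place and has become unfair. Chandramouleeswaran, Nimbhorkar and Rathi \cite{CNR} proposed to repair it by single-item transfers that increase nobody's \EF-envy. They called this problem \Rest. Their first theorem says that agreement about values makes it easy: for identical monotone valuations over $m$ goods, a greedy rule succeeds within $m$ transfers. A symmetric rule handles chores. Their \PS-hardness result uses many agents with different, non-additive valuations.

Their table of results leaves one row open, namely identical additive valuations over mixed manna. Their first open question asks whether this case is NP-hard. We show that it is as hard as their general problem, and that three chores are enough to make it so.

\paragraph{Our Contribution:}
All our results concern identical additive valuations. Table~\ref{tab} summarizes those about single transfers.
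\begin{enumerate}
\item In Section~\ref{sec:few}, we extend the bound of $m$ transfers to instances with at most two chores, or with two agents. For three agents restoration may be impossible, but it never needs more than $2m$ transfers.
\item In Section~\ref{sec:hard}, we prove that \Rest{} with three chores is strongly \PS-complete. With values in binary, it is \PS-complete for every fixed number $n\ge4$ of agents, and can require $2^{\Omega(m)}$ transfers. Thus four agents and three chores are the smallest numbers for which a shortest restoration can be superlinear, and there it is already exponential.
\item The closing question of \cite{CNR} asks which operations must be permitted for restoration to succeed. In Section~\ref{sec:moves}, we show that with six agents a single step may have to reassign $\Omega(m)$ items. Every fixed bound on the size of a step leaves the problem \PS-complete for values in binary.
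\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Agents & Chores & \Rest & Worst-case length & Reference\\
\midrule
any & $0$ & always possible & $\le m$ & \cite{CNR}\\
any & $\le2$ & always possible & $\le m$ & Theorem~\ref{t:few}\\
$2$ & any & always possible & $\le m$ & Theorem~\ref{t:few}\\
$3$ & any & may fail; in NP & $\le 2m$ & Theorem~\ref{t:few}\\
fixed $n\ge4$ & $3$ & \PS-complete & $2^{\Theta(m)}$ & Theorem~\ref{t:four}\\
part of the input & $3$ & strongly \PS-complete & & Theorem~\ref{t:strong}\\
\bottomrule
\end{tabular}
\caption{Identical additive valuations. Length refers to a shortest restoration, when one exists.}\label{tab}
\end{table}

\paragraph{Further Related Work:}
Section~4.3 of \cite{CNR} gives a four-agent instance meant to show that restoration can fail for mixed manna. As printed, that instance can be repaired: moving $g_{17}$ from agent 4 to agent 2 gives bundle values $(-7,3,1,-2)$ and an \EF{} allocation. Their conclusion is nevertheless correct, as Example~\ref{ex} shows.

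Igarashi et al.\ \cite{IKSY24} study paths of exchanges between two given \EF{} allocations of goods, and prove \PS-completeness for an unbounded number of agents. Frank and Suksompong \cite{FS26} prove NP-hardness of that problem for each fixed number of agents, and a quadratic lower bound on path length. For identical additive valuations over goods, they show that transfers and exchanges together connect all \EF{} allocations. Yuen et al.\ \cite{YIKS} and Bredereck et al.\ \cite{BDI26} study repairs in which intermediate allocations are unconstrained.

Our reductions pass through a problem of moving items between bins. Ito and Demaine \cite{ID14} and Kam et al.\ \cite{KKMN24} prove NP-hardness of closely related problems, for one knapsack and for many bins respectively. We borrow from this work the idea that moving a large item forces a tight repacking of small ones. Cardinal et al.\ \cite{CDE20} prove \PS-completeness when a subset sum must be preserved exactly and three items move at a time. We need different moves and targets, so we prove the required packing lemmas here.

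\section{Notation and Preliminaries}

There are $n$ agents, $m$ items and one additive valuation $v$ with integer values. An item is a \emph{good} if its value is positive and a \emph{chore} if it is negative. Items of value zero affect nothing, and we ignore them. For an allocation $X=(X_1,\dots,X_n)$, put
\[
V_i=v(X_i),\qquad G_i=\max\bigl(\{0\}\cup\{v(g):g\in X_i\}\bigr),\qquad
C_i=\max\bigl(\{0\}\cup\{-v(g):g\in X_i\}\bigr).
\]

\begin{definition}[Amount of \EF-envy]
For distinct agents $i,j$, let
\begin{equation}\label{eq:envy}
\env ij=V_j-V_i-\max(G_j,C_i)=\min\bigl((V_j-G_j)-V_i,\ V_j-(V_i+C_i)\bigr).
\end{equation}
If $\env ij>0$, then $i$ \emph{\EF-envies} $j$, and $(i,j)$ is an \emph{envious pair}. An allocation is \EF{} if it has no envious pair. It is \emph{near-\EF} if only agent 1 \EF-envies anyone.
\end{definition}

So $\env ij$ is the envy left after deleting the best good of $j$ or the worst chore of $i$, whichever helps more. It is the common extension of the amounts that \cite{CNR} defines for goods and for chores. Negating $v$ interchanges goods with chores and $\env ij$ with $\env ji$.

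Our hardness proofs start from the following problem.

\begin{definition}[\TJ]
The input is a simple graph on $[N]$ of maximum degree three, and independent sets $I,J$ of size $q+1$. Call a set \emph{legal} if it is independent and has size $q$ or $q+1$. Decide whether $I$ can be turned into $J$ through legal sets, adding or removing one vertex at a time.
\end{definition}

This problem is \PS-complete \cite{HD05,vdZ15}. (A removal followed by an addition is a jump in the usual formulation.)

\section{Our Problem and Contribution}

\subsection{Problem Setup}

\begin{definition}[Valid steps]
An \emph{$r$-move} changes the owners of at most $r$ items. A \emph{transfer} is a $1$-move. As in \cite{CNR}, a step from $X$ to $Y$ is \emph{valid} if $\env ij(Y)\le\max(0,\env ij(X))$ for all $i\ne j$. We call it \emph{weakly valid} if every envious pair of $Y$ is an envious pair of $X$.
\end{definition}

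\Rest{} asks whether valid transfers lead from a given allocation to an \EF{} allocation. A sequence of steps can be guessed and checked while storing only two allocations. Hence this problem and all its variants below lie in \PS{} by Savitch's theorem \cite{Sav70}.

\subsection{Our Main Results}

\begin{theorem}\label{t:few}
Consider identical additive valuations and an arbitrary input allocation.
\begin{enumerate}
\item[(i)] If there are at most two chores, at most two goods, or only two agents, then \EF{} can be restored by at most $m$ valid transfers.
\item[(ii)] With three agents, restoration can be impossible even for three goods and three chores. When it is possible, $2m$ valid transfers suffice.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:strong}
When the number of agents is part of the input, \Rest{} is strongly \PS-complete for identical additive valuations with three chores and a near-\EF{} input.
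\end{theorem}

\begin{theorem}\label{t:four}
Fix $n\ge4$. \Rest{} is \PS-complete for $n$ agents with an identical additive valuation given in binary, three chores and a near-\EF{} input. There are restorable instances of this kind, with $m$ arbitrarily large, that need $2^{\Omega(m)}$ valid transfers.
\end{theorem}

There are only $n^m$ allocations, so the exponent has the right order. Both hardness results also apply to computing the minimum number of valid transfers (infinite if there is no restoration). This is the other open entry in the table of \cite{CNR}.

\begin{theorem}\label{t:moves}
Fix $r\ge1$. Consider six agents with an identical additive valuation given in binary, $4r+11$ chores and a near-\EF{} input.
\begin{enumerate}
\item[(i)] Deciding whether valid $r$-moves can restore \EF{} is \PS-complete. The same holds for weakly valid $r$-moves.
\item[(ii)] Some instances, with $m$ arbitrarily large, can be restored by valid $r$-moves but need $2^{\Omega(m/r)}$ weakly valid $r$-moves.
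\item[(iii)] Some instance with $17r+38$ items cannot be restored by weakly valid $r$-moves.
\end{enumerate}
\end{theorem}

\section{\Rest{} for Few Chores or Few Agents}\label{sec:few}

We first show that an envious pair allows items to travel in one direction only.

\begin{lemma}\label{l:oneway}
If $i$ \EF-envies $j$, then no valid transfer takes a good from $i$, gives a good to $j$, takes a chore from $j$, or gives a chore to $i$.
\end{lemma}
\begin{proof}
We have $\max(G_j,C_i)>0$, since otherwise $V_j\le0\le V_i$. Consider a listed transfer of an item of absolute value $x$. It raises $V_j-V_i$ by at least $x$. The new value of $\max(G_j,C_i)$ is at most the larger of $x$ and its old value, so it rises by less than $x$. Thus $\env ij$ increases.
\end{proof}

The next proof uses the greedy rule of \cite{CNR}, restricted to givers who hold a good.

\begin{lemma}\label{l:two}
With at most two chores, at most $m$ valid transfers restore \EF.
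\end{lemma}
\begin{proof}
Let $a$ maximize $V_a-G_a$ among the agents who hold a good, and let $b$ minimize $V_b$ among all agents. While $a$ exists and $V_a-G_a>V_b$, move the best good of $a$ to $b$ and recompute $a,b$. Primes denote values after such a transfer.

By \eqref{eq:envy}, only envy towards $b$ and envy felt by $a$ can increase. Nobody \EF-envies $b$ afterwards, because $V_b'-G_b'\le V_b\le V_i'$ for all $i$. Now let $j\notin\{a,b\}$. If $j$ holds a good, then $V_j-G_j\le V_a-G_a=V_a'$. Otherwise $V_j\le0$, and it suffices to show that $V_a'+C_a\ge0$. This is clear if $a$ has at most one chore. If $a$ has two, then $b$ has none, and $V_a'>V_b\ge0$. So the transfer is valid.

The minimum bundle value never decreases, and a recipient is left with $V-G$ at most this minimum. Hence a recipient never gives later, and each good moves at most once.

When the loop stops, no agent who holds a good is \EF-envied. Suppose that $i$ still \EF-envies some $j$. Then $V_i+C_i<V_j\le0$, so $i$ holds two chores. Every other agent has $V-G\ge0>V_i$, so by the stopping rule her bundle is empty. Move the worst chore of $i$ to $j$. Now every agent has $V\le0\le V+C$. The allocation is therefore \EF, and this last transfer is valid.
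\end{proof}

\begin{example}\label{ex}
Writing items as their values, let
\[
X_1=\{-5,1,1\},\qquad X_2=\{5,-1,-1\},\qquad X_3=\emptyset .
\]
The only envious pair is $(1,2)$. By Lemma~\ref{l:oneway}, only the items $5$ and $-5$ could move. If $5$ moves, agent 2 \EF-envies agent 3. If $-5$ moves, agent 3 \EF-envies agent 1. So no transfer is valid.
\end{example}

\begin{proof}[Proof of Theorem~\ref{t:few}]
Lemma~\ref{l:two} covers two chores, and negation covers two goods. Suppose there are two agents and $i$ \EF-envies $j$. Then $j$ has a good or $i$ has a chore. In the first case, move the best good of $j$ to $i$. This does not increase $\env ij$, and the new value of $\env ji$ is at most $V_i-(V_j-G_j)<0$. The second case is symmetric. The direction of envy never changes, so each item moves at most once.

For three agents, take a shortest restoration and a pair $(i,j)$ that is envious just before its last transfer. This pair was envious at all earlier times. By Lemma~\ref{l:oneway}, goods only move forwards in the order ($j$, third agent, $i$), and chores only backwards. So each item moves at most twice. Example~\ref{ex} completes the proof.
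\end{proof}

\section{\PS-completeness of \Rest{} with Three Chores}\label{sec:hard}

We turn the first two agents of Example~\ref{ex} into a lock. The lock caps the value of every other bundle, and it opens only when those values are all equal.

\subsection{From \Bal{} to \Rest}

\begin{definition}[\Bal]
There are $k\ge2$ bins with integer capacities $b_1,\dots,b_k$, and $p$ items with positive integer sizes. A \emph{packing} assigns the items to bins within their capacities. The \emph{slack} of a bin is its unused capacity, and the total slack is $kR$ for a positive integer $R$. A \emph{move} passes between two packings by relocating one item. Given a packing, decide whether moves lead to a \emph{balanced} packing, in which every bin has slack $R$.
\end{definition}

\begin{lemma}\label{l:lock}
Every \Bal{} instance yields a near-\EF{} instance with $k+2$ identical additive agents and three chores that is restorable if and only if a balanced packing is reachable. A shortest restoration is then one step longer than a shortest balancing sequence. The instance has $p+O(k+\max_h b_h/R)$ items, of absolute value $O(k^2R+k\max_hb_h)$.
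\end{lemma}

\begin{proof}
\textbf{Construction of the instance:}
Let $T=kR+\max_hb_h$. There are three kinds of \emph{ordinary} goods:
\begin{itemize}
\item the items of the \Bal{} instance, valued at their sizes;
\item for each bin $h$, a \emph{pad} of value $T+R-b_h>kR$;
\item \emph{reserve} goods of total value $T+R$, all of value $R$ except possibly one smaller good.
\end{itemize}
Let $M$ be the total value of the ordinary goods plus 3. Agent 1 holds the reserve and a chore $-M$. Agent 2 holds $\{M,-1,-1\}$. For each bin, one further agent, its \emph{holder}, has its pad and its contents.

The holders' values sum to $kT$. A bin is within its capacity exactly when its holder has value at most $T+R$. It has slack $R$ exactly when she has value $T$.

Call an allocation \emph{locked} if agent 2 has exactly her initial bundle and agent 1 has $-M$. Let $O$ be the value of agent 1's ordinary goods. In a locked allocation, agent 1 is the poorest and agent 2 is the richest. For each holder $h$,
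\begin{equation}\label{eq:lock}
\env12=M-2-O>0,\qquad \env1h=V_h-O,\qquad \env h2=-2-V_h<0 .
\end{equation}
If the allocation represents a packing, then $O=T+R$, and two holders differ in value by at most $kR$. This is less than any pad. So $(1,2)$ is then the only envious pair.

\medskip\noindent\textbf{\Bal{} $\Longrightarrow$ \Rest:}
Follow a balancing sequence. Each transfer is valid, since $\env12$ stays constant. Then move $-M$ to agent 2. The values become $(T+R,-2,T,\dots,T)$, with $G_1=R$ and $C_2=M$. This allocation is \EF.

\medskip\noindent\textbf{\Rest{} $\Longrightarrow$ \Bal:}
A locked allocation is not \EF, so consider the first transfer of a restoration whose result is not locked. By Lemma~\ref{l:oneway}, it moves $M$ or $-M$, and agent 1 has not given away any good before it.

If $M$ moves, agent 2 is left with $\{-1,-1\}$. For any holder $h$, who has no chore, we then get $\env2h=V_h+2-\max(G_h,1)\ge1$. If $-M$ moves to a holder of value $V$, her \EF-envy towards agent 2 becomes $M-2-V>0$. Both transfers are invalid. Hence $-M$ moves to agent 2.

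Now agent 1 has the reserve, possibly other goods, and no chore. Adding goods to a bundle never lowers $V-G$, so $V_1-G_1\ge T$. No holder may \EF-envy agent 1, so each holder has value at least $T$. Their total is at most $kT$. Therefore each has exactly $T$, and agent 1 never received a good.

It follows that $O=T+R$ at all earlier times. By \eqref{eq:lock}, no holder ever had value above $T+R$. No pad moved, since a pad exceeds the total slack. So the earlier transfers form a balancing sequence.
\end{proof}

\subsection{Polynomially Bounded Values}

We use tokens whose size equals the total slack. A token can move only when every bin but its destination is full, and filling the bins will certify independence.

\begin{proof}[Proof of Theorem~\ref{t:strong}]
By Lemma~\ref{l:lock}, it suffices to reduce \TJ{} to \Bal{} with polynomially bounded numbers.

\medskip\noindent\textbf{Construction of the instance:}
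Let $k=N+1$ and $D=k+2$. Fix a subset $Z^*\subset J$ of size $q$. Give each vertex exactly three \emph{labels}: its incident edges, plus private dummy labels as needed. Number all labels $1,\dots,d$, and put $B=3d^3+1$ and $Q=DB^3$. Label $e$ gives an item of size
\[
D(B^3+e^3B^2+e^2B+e)\in(Q,\,4Q/3).
\]
Let $\rho_i$ be the total size of the labels of vertex $i$. A sum of three label sizes involves no carries in base $B$. It therefore determines the first three power sums of the labels, and hence the labels themselves. In particular the $\rho_i$ are distinct multiples of $D$. So the $4N$ numbers
\[
\rho_i-1,\qquad \rho_i,\qquad \rho_i+k-1,\qquad \rho_i+k \qquad (i\in[N])
\]
are distinct and lie in $(3Q,4Q)$, and only the $\rho_i$ are multiples of $D$.

For each $i$, create a \emph{spare filler} of size $\rho_i+k$. Also create a \emph{final filler}, of size $\rho_i-1$ if $i\in Z^*$ and of size $\rho_i+k-1$ otherwise. Labels and fillers are the \emph{small} items. A set of small items with total in $(3Q,4Q)$ consists of three labels or of one filler. Consequently:
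\begin{enumerate}
\item[(S1)] the only set of small items with total $\rho_i$ is the set of labels of $i$;
\item[(S2)] the total $\rho_i-1$ is attainable only if $i\in Z^*$, and $\rho_i+k-1$ only if $i\notin Z^*$.
\end{enumerate}

Let $U$ be one more than the total size of the small items. Put $R=2U+1$ and $W=kR$. Create $q$ interchangeable \emph{tokens} of size $W$. Vertex $i$ gets a bin of capacity $W+2U+\rho_i<2W$. One last bin has capacity in $[R+U,R+2U)$, which is less than $W$. We choose it so that
\[
(\text{total capacity})-(q+1)W-(\text{total size of the small items})
\]
is a multiple of $U$. This quantity is nonnegative, and we add \emph{ballast} items of size $U$ with this total. The total slack is then $W=kR$. All numbers are polynomial in $N$.

In any packing, the tokens occupy a set $Z$ of $q$ distinct vertex bins. Since $W\equiv k\pmod U$, reducing loads modulo $U$ determines the total size of the small items in bin $i$ in the following cases.
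\begin{center}
\begin{tabular}{lccc}
\toprule
 & slack $0$ & slack $R$ & slack $W$\\
\midrule
$i\in Z$ & $\rho_i$ & $\rho_i-1$ & impossible\\
$i\notin Z$ & $\rho_i+k$ & $\rho_i+k-1$ & $\rho_i$\\
\bottomrule
\end{tabular}
\end{center}

Suppose that $j\notin Z$ and that $Z\cup\{j\}$ is independent. We define a packing $P(Z,j)$ with tokens on $Z$ and all the slack in bin $j$. Give each vertex of $Z\cup\{j\}$ its labels and every other vertex its spare filler. Top up the vertex bins with ballast, and put the rest in the last bin. The ballast does not run out, because the load prescribed for the last bin is at least $U$, which exceeds the total of the small items. In the same way, the final fillers give a balanced packing with tokens on $Z^*$. The initial packing is $P(I\setminus\{j\},j)$ for some $j\in I$.

\begin{claim}\label{c:repack}
If $j\notin Z$ and $Z\cup\{j\}$ is independent, every packing with tokens on $Z$ is connected by moves to $P(Z,j)$.
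\end{claim}
\begin{proof}
We give the bins other than $j$ their intended contents one at a time. Finished bins are full and are not touched again. Suppose the current bin lacks an intended item $x$. If $x$ fits, move it in. Otherwise the bin has slack less than $U$ and contains an unintended item, of size at most $U$. Since $W\ge kU$, some other bin has slack at least $U$, and we move the unintended item there. Each move brings the current bin closer to its intended contents. At the end, bin $j$ holds the remaining items.
\end{proof}

\noindent\textbf{\TJ{} $\Longrightarrow$ \Bal:}
From $P(Z,j)$, any token can move to $j$. Using Claim~\ref{c:repack} between such moves, the tokens can follow the sets of size $q$ in a legal sequence from $I$ to $J$, and then reach $Z^*$. Moves are reversible, so the claim connects the resulting packing to the balanced one.

\medskip\noindent\textbf{\Bal{} $\Longrightarrow$ \TJ:}
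Just before a token moves to bin $j$, that bin has slack $W$ and all others are full. By the table and (S1), every vertex of $Z\cup\{j\}$ holds all its labels. So $Z\cup\{j\}$ is independent, and the token moves trace a sequence of legal sets. In a balanced packing, the table and (S2) give $Z=Z^*$. Adding one vertex then yields $J$.
\end{proof}

\subsection{Four Agents and Exponentially Long Restorations}

With four agents, Lemma~\ref{l:lock} leaves only two bins. We prove the following lemma for two targets, because Section~\ref{sec:moves} needs the second. Call a two-bin packing \emph{extreme} if bin 2 is full.

\begin{lemma}\label{l:twobin}
There are two-bin instances with capacities $O(pR)$ and the following properties.
\begin{enumerate}
\item[(i)] One is computable in polynomial time from each \TJ{} instance. For a yes-instance, both a balanced and an extreme packing are reachable. For a no-instance, neither is.
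\item[(ii)] For each $N$, there is one with $p=\Theta(N)$ in which both are reachable, and each needs at least $2^N-1$ moves.
\end{enumerate}
\end{lemma}

The difficulty is that whenever a large item can move, smaller items can move too. We therefore store each bit in a counter with range $\{0,1,2,3\}$. Unintended moves will change a counter only within $\{0,1\}$ or within $\{2,3\}$.

\paragraph{Rules:}
A \emph{rule} consists of integers $N\ge1$ and $K\ge0$, vectors $z^0,z^*\in\{0,1\}^N$, and a system of linear inequalities with integer coefficients. The variables are $y,f\in\{0,1\}^N$, an integer $\ell\ge0$, and possibly auxiliary $0/1$ variables. The rule \emph{allows} $(y,f,\ell)$ if some choice of the auxiliary variables satisfies the system. Put $\Lambda=3N+K$. We require that $(z^0,0,\ell)$ and $(z^*,0,\ell)$ are allowed for $0\le\ell\le\Lambda$.

\paragraph{Construction of the instance:}
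Add two $0/1$ variables $\alpha,\beta$, and $2N$ inequalities forcing $y=z^*$ if either of them is 1. Write $\ell$ in binary, with enough bits to represent $\Lambda$. Turn each inequality into an equation by a slack variable, also written in binary. We obtain affine equations $E_1=\dots=E_d=0$ in $0/1$ variables.

The \emph{heavy} items are three items of \emph{type} $j$ for each $j\in[N]$, and $K$ \emph{clock} items. The \emph{light} items are $2\Lambda+1$ ballast items and one item for each $0/1$ variable. A set $S$ of items sets a variable to 1 if it contains that variable's item. Let $c_j$, $\kappa$ and $h$ count its type-$j$, clock and ballast items, and call $L=\kappa+\sum_jc_j$ its \emph{level}. As in the standard reduction to \textsc{Subset Sum}, we give each constraint its own digit.
\begin{center}
\begin{tabular}{ll}
\toprule
Position & Digit of $S$\\
\midrule
$N+d+2$ & $2L+1-h$\\
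$N+1+i\quad(i\in[d])$ & $E_i$\\
$N+1$ & $h+\alpha-2\ell-1$\\
$N+1-j\quad(j\in[N])$ & $3y_j+f_j-c_j$\\
$0$ & $-\beta$\\
\bottomrule
\end{tabular}
\end{center}
Let the integer $\Delta\ge1$ bound the absolute values of all digits, over all $S$, and of all their coefficients. Put $B=10\Delta$ and $H=B^{N+d+2}$. Let $\varphi(S)$ be the integer with these signed digits in base $B$. Then
\begin{equation}\label{eq:tail}
\text{the digits below position $t$ contribute at most $B^t/9$ in absolute value.}
\end{equation}

The function $\varphi$ is affine in the indicator vector of $S$. A type-$j$ item has coefficient $2H-B^{N+1-j}$, and a clock item has coefficient $2H$. Each light item has a nonzero coefficient of absolute value less than $H$.

The size of an item is the absolute value of its coefficient. Given $S$, put in bin 1 the members of $S$ with positive coefficient and the non-members with negative coefficient. Put the other items in bin 2. The load of bin 1 is $\varphi(S)$ plus a constant. So we can choose the capacities so that the packings are exactly the sets with
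\[
-1\le\varphi(S)\le2H+1 .
\]
Then $R=H+1$. Balanced means $\varphi=H$, and extreme means $\varphi=-1$. Every size is at most $2R$, so the capacities are $O(pR)$. The initial packing has $c=3z^0$, $\kappa=0$, $y=z^0$, $f=0$ and all digits zero.

Define $z(S)\in\{0,1\}^N$ by $z_j(S)=1$ if and only if $c_j\ge2$. Note that $c_j=3y_j+f_j$ implies $z_j(S)=y_j$.

\begin{claim}\label{c:sound}
Consider a move between the packings $S$ and $S\cup\{x\}$, where $x\notin S$.
\begin{enumerate}
\item[(a)] If it changes $z_j$, then the rule allows some $(y,f,L(S))$ with $f_j=1$ and $y_i=z_i(S)$ for all $i<j$.
\item[(b)] If $x$ is a clock item, then the rule allows some $(z(S),f,\ell)$.
\end{enumerate}
Moreover, every balanced or extreme packing has $z=z^*$.
\end{claim}
\begin{proof}
(a) Here $x$ has type $j$ and $c_j=1$. Let $t=N+1-j$. Since both sets are packings, $-1\le\varphi(S)\le B^t+1$. By \eqref{eq:tail}, all digits above position $t$ vanish, and the digit at $t$ is 0 or 1. So all equations hold, and $y_i=z_i(S)$ for $i<j$. From $h=2L+1$ and $h+\alpha=2\ell+1$ we get $\alpha=0$ and $\ell=L$. Finally, $3y_j+f_j\in\{1,2\}$ gives $f_j=1$.

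(b) Here $|\varphi(S)|\le1$. So all digits at positive positions vanish, which gives the equations and $y=z(S)$.

If $\varphi=-1$, all digits at positive positions vanish and $\beta=1$. If $\varphi=H$, the top digit is 1 and all others vanish. Then $h=2L$, which forces $\alpha=1$. In both cases $z=y=z^*$.
\end{proof}

For the converse, we add the heavy items of each kind in a fixed order. The heavy part of $S$ is then described by its \emph{state} $(c,\kappa)$. Any two packings with the same state are connected. Indeed, if both bins contain misplaced light items, one bin has slack at least $R$ and can accept such an item from the other. If only one bin does, its misplaced items can move in any order. We may thus speak of connected states. Write $\mathbf e_j$ for the $j$th unit vector.

\begin{claim}\label{c:complete}
Let $z\in\{0,1\}^N$, and let $L$ be the level of the state $(3z,\kappa)$.
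\begin{enumerate}
\item[(a)] If $\kappa<K$ and $(z,0,L)$ is allowed, this state is connected to $(3z,\kappa+1)$.
\item[(b)] If $z_j=0$ and $(z,0,L)$, $(z,\mathbf e_j,L+1)$ and $(z+\mathbf e_j,0,L+2)$ are allowed, it is connected to $(3z+3\mathbf e_j,\kappa)$.
\item[(c)] If $z=z^*$, it has both a balanced and an extreme packing.
\end{enumerate}
\end{claim}
\begin{proof}
Suppose a state $(c,\kappa)$ has level $\ell$ and $(y,f,\ell)$ is allowed. Take $\alpha=\beta=0$ and $h=2\ell+1$, and satisfy all equations. If $c=3y+f$, then $\varphi=0$, and any absent heavy item can be added. If $f=0$ and $c=3y-\mathbf e_j$, then $\varphi=B^{N+1-j}$, and a type-$j$ item can be added. The first case gives (a) and the first two additions in (b). The second case gives the third addition.

For (c), take $y=z^*$, $f=0$ and $\ell=L$, and satisfy all equations. The choice $(\alpha,\beta,h)=(1,0,2L)$ gives $\varphi=H$. The choice $(0,1,2L+1)$ gives $\varphi=-1$.
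\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:twobin}]
(i) Identify vertex sets with vectors. Take $z^0=I$, $z^*=J$ and $K=4N^2$. The inequalities say that $y$ is legal and that
\[
4Nj\,f_j\le\ell\le4Nj+\Lambda(1-f_j)\qquad(j\in[N]).
\]
So $f_j=1$ forces $\ell=4Nj$. The construction takes polynomial time.

Let $z$ and $z+\mathbf e_j$ be legal. By Claim~\ref{c:complete}(a) we can set $\kappa=4Nj-1-3|z|$, which lies in $[0,K]$. Part (b) then changes bit $j$, and the change is reversible. For a yes-instance we thus reach $z^*$, and part (c) gives both targets.

Conversely, take a sequence of moves that ends in a balanced or extreme packing. Cut it at its clock moves. By Claim~\ref{c:sound}, $z(S)$ is legal at every cut, and equals $J$ at the end. Within one piece $\kappa$ is constant, so the level stays in $[\kappa,\kappa+3N]$. This interval contains at most one multiple of $4N$. By Claim~\ref{c:sound}(a), at most one coordinate of $z$ changes in the piece. We obtain a legal sequence from $I$ to $J$.

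(ii) We encode the reflected Gray code, familiar from the Chinese rings puzzle. Let $\Gamma_N$ be the graph on $\{0,1\}^N$ in which bit 1 can always be flipped, and bit $j\ge2$ can be flipped when the first $j-1$ bits are $0\cdots01$. It consists of two copies of $\Gamma_{N-1}$, joined by one edge between their vertices $0\cdots01$. By induction, $\Gamma_N$ is a path of length $2^N-1$ from $0$ to $\mathbf e_N$.

Take $z^0=0$, $z^*=\mathbf e_N$ and $K=0$. With auxiliary variables $o_1\le\dots\le o_N$, impose
\[
y_j\le o_j\quad(j\ge1),\qquad f_j\le y_{j-1}\quad(j\ge2),\qquad f_j+o_{j-2}\le1\quad(j\ge3).
\]
Every $(y,0,\ell)$ is allowed, and $f_j=1$ is possible exactly when $\Gamma_N$ permits flipping bit $j$ of $y$. There are $O(N)$ inequalities, each needing one slack bit, so $p=\Theta(N)$. Both targets are reachable by Claim~\ref{c:complete}. By Claim~\ref{c:sound}, $z(S)$ must traverse the whole path $\Gamma_N$ to reach either.
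\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:four}]
For $n=4$, combine Lemmas~\ref{l:lock} and~\ref{l:twobin}. The resulting instance has $m=\Theta(p)$.

For $n>4$, add $n-4$ holders to the construction of Lemma~\ref{l:lock}. Each has a single \emph{extra} good of value $T+R$, counted as ordinary in the definition of $M$. The forward direction is unchanged.

Conversely, when the lock opens, all $n-2$ holders have value at least $T$, as before. At least two of them have no extra good. These two need all the pads and packed items, whose total is $2T$. The others therefore have one extra good each. So agent 1 received nothing, and the cap $T+R$ held throughout. An extra good was thus always alone in its bundle. The two holders without one were both nonempty, since $2T>T+R$. Hence no earlier transfer involved a new holder, and the proof of Lemma~\ref{l:lock} applies.
\end{proof}

\section{\Rest{} with Larger Operations}\label{sec:moves}

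The lock of Lemma~\ref{l:lock} uses the facts that items move singly and that existing envy cannot grow. The following construction needs neither.

\begin{lemma}\label{l:six}
Fix $r\ge1$. From a two-bin instance with $p$ items and $b_1\ge2R$, one can construct in polynomial time a near-\EF{} instance with six identical additive agents and $rp+16r+38$ items, of which $4r+11$ are chores, such that:
\begin{enumerate}
\item[(a)] if an extreme packing is reachable, valid $r$-moves restore \EF;
\item[(b)] if $x$ weakly valid $r$-moves restore \EF, an extreme packing is reachable within $x+p$ moves.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction of the instance:}
Let the sizes be $s_1,\dots,s_p$. Put $P_0=2R+\sum_as_a$, $P_a=2r^2P_{a-1}$ and $Q=(r-1)\sum_{a\ge1}P_a$. Item $a$ gives a \emph{group} of $r$ goods: a \emph{head} of value $s_a+(r-1)P_a$, and $r-1$ \emph{tails} of value $P_a$. There is also a \emph{key} of value $2R$. These are the \emph{small} goods.

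An assignment of items to bins is \emph{encoded} as follows. If item $a$ is in bin 1, agent 2 has its head and agent 3 its tails. If it is in bin 2, the roles are reversed. Agent 3 has the key.

Let $\sigma_i$ be the value of agent $i$'s small goods, and put
\[
\lambda_1=2R,\qquad\lambda_2=Q+b_1-2R,\qquad\lambda_3=Q+b_2 .
\]
The small goods have total value $\lambda_1+\lambda_2+\lambda_3$. In an encoding, $\sigma_2-\lambda_2$ is the slack of bin 2, and $\sigma_3-\lambda_3$ is the slack of bin 1.

Let $U=\lambda_1+\lambda_2+\lambda_3+1$, $t=2r+4$ and $(u_1,\dots,u_6)=(3t,t,2t,-t,-t,0)$. The small goods encode the initial packing, and the other items are allocated as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Agent & \emph{Big} item & \emph{Unit} items\\
\midrule
$i\in\{1,2,3\}$ & chore $-\bigl((t+u_i)U+\lambda_i\bigr)$ & $u_i$ goods of value $U$\\
4 & good $4tU+2R$ & $t$ chores of value $-U$\\
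5 & good $4tU$ & $t$ chores of value $-U$\\
6 & none & none\\
\bottomrule
\end{tabular}
\end{center}

In any allocation, write $(u_i+\delta_i)U$ for the value of agent $i$'s unit items. Suppose that the only big item of $i\in\{1,2,3\}$ is a chore, and the only big item of $j\in\{4,5\}$ is a good. Then
\begin{equation}\label{eq:six}
\env ij=\min(G_j,C_i)-(t+u_i)U+(\delta_j-\delta_i)U+\sigma_j-\sigma_i .
\end{equation}

\noindent\textbf{Extreme packing $\Longrightarrow$ restoration:}
Keep the big and unit items in place. Every agent then has $V-G\le0\le V+C$. So in an envious pair $(i,j)$ we must have $V_i<0<V_j$, which means $i\le3$ and $j\in\{4,5\}$. If the small goods encode a packing, \eqref{eq:six} shows that the only envious pair is $(1,4)$, with amount $2R$. Hence each move between packings is simulated by a valid $r$-move of one group. At an extreme packing, $\sigma_2=\lambda_2$ and $\sigma_3=\lambda_3+2R$. Giving the key to agent 1 then yields \EF.

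\medskip\noindent\textbf{Restoration $\Longrightarrow$ extreme packing:}
Along a weakly valid sequence, no pair other than $(1,4)$ is envious. Call an allocation \emph{standard} if its big and unit items are as in the table, except that the two big goods may be interchanged.

\begin{claim}
Every allocation in a weakly valid sequence of $r$-moves from the input is standard.
\end{claim}
\begin{proof}
Consider the result of one such move from a standard allocation. It has $|\delta_i|\le r$ and $0\le\sigma_i<U$ for all $i$.

Some $i\in\{4,5,6\}$ has no big good, and some $j\in\{1,2,3,6\}$ has no big chore. For any such choice with $i\ne j$, we have $u_j-u_i\ge t$, and
\[
\env ij\ge(V_j-G_j)-(V_i+C_i)\ge(u_j-r-1)U-(u_i+r+2)U>0 .
\]
This is a new envious pair. So the only choice is $i=j=6$. Hence agents 4 and 5 have one big good each, and agents 1, 2 and 3 have one big chore each.

If agent 2 or 3 had a larger big chore than her own, \eqref{eq:six} would give her \EF-envy at least $(t-2r-1)U>0$. So agent 2 has her own chore, hence so does agent 3, and hence so does agent 1. Now \eqref{eq:six} gives $\delta_i\ge\delta_j$ for all $i\le3$ and $j\in\{4,5\}$, except possibly for $(i,j)=(1,4)$.

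Before the move, agents 1, 2 and 3 held all unit goods and no unit chore, so $\delta_1+\delta_2+\delta_3\le0$. Likewise $\delta_4+\delta_5\ge0$. Therefore
\[
0\ge\delta_1+\delta_2+\delta_3\ge\delta_5+\delta_4+\max(\delta_4,\delta_5)\ge0 .
\]
Equality gives $\delta_4=\delta_5=0$, and then $\delta_1=\delta_2=\delta_3=0$. It also shows that all unit goods are still with agents 1, 2, 3, and all unit chores with agents 4, 5. So the allocation is standard.
\end{proof}

By \eqref{eq:six}, we have $\sigma_2\ge\lambda_2$ and $\sigma_3\ge\lambda_3$ throughout. Other agents may hold small goods for a while. Define the \emph{shadow} of a small good as whichever of agents 2 and 3 held it most recently. Let $\hat\sigma_i$ be the total value with shadow $i$. Since $\hat\sigma_i\ge\sigma_i$ for $i=2,3$,
\begin{equation}\label{eq:shadow}
\lambda_2\le\hat\sigma_2\le\lambda_2+2R .
\end{equation}

Suppose the shadows encode a packing. We claim that the next move switches no shadow, or only that of the key, or exactly those of one group. For $r=1$ this is clear. For $r\ge2$, suppose some group is affected, and let $a$ be the highest such group. If only part of it switches, the change in $\hat\sigma_2$ contains a nonzero multiple of $P_a$. All other contributions total at most $r^2P_{a-1}$ in absolute value. So $\hat\sigma_2$ changes by at least $r^2P_{a-1}>2R$, contrary to \eqref{eq:shadow}. If the whole group switches, it uses up the move. This proves the claim.

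Thus the shadows follow a sequence of packings until the key's shadow switches. If it does switch, \eqref{eq:shadow} gives $\hat\sigma_2=\lambda_2$ just before, so that packing is extreme.

Otherwise, consider the final \EF{} allocation. Applying \eqref{eq:six} to the owner of the larger big good gives $\sigma_i\ge\lambda_i$ for $i=1,2,3$. All three are equalities, since the small goods total $\lambda_1+\lambda_2+\lambda_3$. So the goods with shadow 2 that agent 2 does not hold have total value $\hat\sigma_2-\lambda_2\le2R$. This is the slack of bin 2 in the encoded packing. For $r\ge2$ every head and tail exceeds $2R$, so there are no such goods, and the packing is extreme. For $r=1$ these goods are items in bin 1, and moving them to bin 2 fills it within $p$ further moves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:moves}]
We can ensure $b_1\ge2R$ by adding to bin 1 an item of size $2R+1$, which can never move, and enlarging the bin accordingly. Parts (i) and (ii) then follow from Lemmas~\ref{l:twobin} and~\ref{l:six}. In (ii), $m=\Theta(rN)$ and at least $2^N-O(N)$ moves are needed. For (iii), apply Lemma~\ref{l:six} to bins of capacities 4 and 1 with a single item of size 3. Bin 2 can never be full.
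\end{proof}

For $r=2$, the restoration in Lemma~\ref{l:six}(a) uses only exchanges and one transfer. So parts (i) and (ii) also hold in the model of \cite{CNR} that permits both valid transfers and valid exchanges.

\section{Future Directions}

We close with three questions about identical additive valuations.
\begin{enumerate}
\item For three agents, \Rest{} is in NP by Theorem~\ref{t:few}. Is it in P?
\item Theorem~\ref{t:strong} uses many agents, and Theorem~\ref{t:four} uses large values. What is the complexity for a fixed number of agents and values in unary?
\item Theorem~\ref{t:moves} uses six agents. How many are needed for \PS-hardness under weakly valid transfers?
\end{enumerate}

\end{document}
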